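\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{Weak convergence in the functional Cox model for interval-censored data: a counterexample, and a short proof of a corrected theorem for time-independent covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

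\begin{document}
\maketitle

\begin{abstract}
Xu and Sang (2026) study a penalized maximum likelihood estimator in the functional Cox model for interval-censored data. Their main theorem states that its linear functionals, indexed by a unit ball, converge at the $n^{1/2}$ rate to an efficient Gaussian process. We show that this is false as stated: the error can be at least of order $(\log n)^{-3}$ for every choice of the tuning parameter. We then give a short proof of a corrected theorem. We assume bounded time-independent covariates, regular examination times with a density bounded away from zero, and a tuning parameter between the orders $n^{-1}$ and $n^{-2/3}$. Under these restrictions and their remaining conditions, the conclusion holds if and only if the efficiency bounds are summable over an orthonormal basis and an explicit penalization bias is $o(n^{-1/2})$. For a tuning parameter of order $n^{-1}$, the first requirement implies the second. The proof rests on concavity, a Gaussian comparison and a sign argument. It uses no entropy bounds, no preliminary consistency theorem and no differentiability of the least favourable direction.
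\end{abstract}

\section{Introduction}

When subjects are examined only from time to time, an event time is located between two visits but never observed. \citet{XS} relate such an event time to scalar covariates and a random curve through a Cox model, whose coefficient function lies in a reproducing kernel Hilbert space $\HH$. Their main result, Theorem 4, asserts that linear functionals of the penalized estimator are asymptotically Gaussian and efficient, uniformly over the unit ball of $\HH$.

For scalar covariates, efficiency of the maximum likelihood estimator was established by \citet{Huang} for current status data and by \citet{Zeng} for general examination schemes. The latter argument proceeds through consistency, a cube-root rate, Donsker properties and smoothness of the least favourable direction. \citet{Qu} studied penalized estimation with a functional covariate under right censoring, and \citet{Qi} used principal components for interval-censored multistate data, obtaining rates slower than $n^{1/2}$. \citet{XS} describe their own proof as relying on bracketing entropy and on bounded invertibility of the information operator. Its details are in a supplement that we have not seen.

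No proof of their theorem at its stated strength is possible. The information for the coefficient function is dominated by a multiple of the covariance operator of the curve. That operator is compact, so there is no bounded inverse in infinite dimensions. The obstruction is known in functional linear regression \citep{CH} and, in general form, from \citet{vdV}. We give an elementary example in which the normalized process is not even bounded in probability.

In this article, we identify what must be added and prove the resulting theorem from first principles. The conclusion is that of \citet{XS} in full, and the two added hypotheses, on information and on bias, are necessary as well as sufficient. Our setting is narrower than theirs in three ways: the scalar covariates do not vary with time, the tuning parameter is at least of order $n^{-1}$, and the examination density is explicitly bounded below. Examples show that neither of the first two restrictions can simply be deleted.

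Three devices keep the proof short. First, the loglikelihood is concave in the regression parameters and the log cumulative hazard \citep{Burridge,Pratt}. Localization by convexity, as in \citet{vdG}, then replaces the consistency proof. Second, one Gaussian comparison, used as in \citet{BM}, reduces the empirical process bounds to Doob's inequality and a calculation of the effective dimension \citep{Zhang}. Third, a sign argument on the level sets of the estimated hazard shows that the score nearly vanishes in every direction of bounded variation. The least favourable direction may therefore have jumps, and the little regularity that it needs can be read off its normal equation. This step is in the spirit of \citet{KW} and of the approximate score equations of \citet{Sohl}. Normal equations of this kind for interval censoring appear in \citet{GG}, and the use of Riesz representers for penalized estimators follows \citet{Shen}.

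Section \ref{sec:model} sets out the model, Section \ref{sec:theory} states the results, and Section \ref{sec:ex} gives the counterexamples. Section \ref{sec:disc} discusses what remains open. The corrected theorem is proved in the Supplementary Material, which follows the main text.

\section{Data, Model and Likelihood}\label{sec:model}

Let $W=(X,Z)$, where $X$ is a $p$-vector and $Z$ is a random function on a compact Euclidean set $\mathcal S$. Given $W$, the event time $T$ has cumulative hazard $\Lambda(t)\exp(\alpha^\top X+\int_{\mathcal S}\beta Z)$. A subject is examined at a random number $M\ge1$ of times $U_1<\cdots<U_M$ in $[\zeta,\tau]$, where $0<\zeta<\tau$. The whole sequence $U$ is independent of $T$ given $W$. Put $U_0=0$, $U_{M+1}=\infty$ and $\Delta_k=1(U_k<T\le U_{k+1})$. We observe $n$ independent copies of $O=(U,\Delta,W)$, with law $\PP$, empirical measure $\PP_n$ and empirical process $\GG_n=n^{1/2}(\PP_n-\PP)$.

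Write $\vartheta=(\alpha,\beta)$ and $\theta=(\vartheta,\Lambda)$, with true value $\theta_0$. Let $\BB=\mathbb R^p\times\HH$, with Hilbert norm $\|\cdot\|$. For $f,v\in\BB$, define
\[
\eta(v)=v_1^\top(X-EX)+\int_{\mathcal S}v_2(Z-EZ),\qquad
\langle f,v\rangle=f_1^\top v_1+\int_{\mathcal S}f_2v_2 .
\]
Thus $\langle\cdot,\cdot\rangle$ is the $L_2$ pairing, not the inner product of $\BB$. Centring the covariates only rescales $\Lambda$ and does not change the estimator of $\vartheta$. We may therefore write the loglikelihood as
\[
l(\theta)=\sum_{k=0}^M\Delta_k\log(e^{-A_k}-e^{-A_{k+1}}),\qquad A_k=A_k(\theta)=e^{\eta(\vartheta)}\Lambda(U_k),
\]
where $A_0=0$ and $A_{M+1}=\infty$.

As in \citet{XS}, $\HH=\HH_0\oplus\HH_1$ with $\HH_0$ finite-dimensional, and the penalty $J(\beta)$ is the squared norm of the projection of $\beta$ on $\HH_1$. We write $J(v)=J(v_2)$, and $J(\cdot,\cdot)$ for the associated bilinear form. The estimator $\wh\theta$ is any maximizer of
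\[
\LL_n(\theta)=\PP_nl(\theta)-\gamma_nJ(\beta)
\]
over $\alpha$ in a compact set $\mathcal A$, $\beta\in\HH$, and nondecreasing right-continuous $\Lambda$ on $[0,\tau]$ with $\Lambda(0)=0$.

Let $\VV$ be the product of the unit balls of $\mathbb R^p$ and $\HH$, and put $\Phi_n(f)=\langle f,\wh\vartheta-\vartheta_0\rangle$. Theorem 4 of \citet{XS} asserts the following for every $\gamma_n=O(n^{-2/3})$, with the usual convention that weak limits are tight.
\begin{itemize}
\item[(W)] The process $n^{1/2}\Phi_n$ converges weakly in $l^\infty(\VV)$ to a centred Gaussian process whose variance at each $f$ is the semiparametric efficiency bound for $\langle f,\vartheta\rangle$.
\end{itemize}
Fix an orthonormal basis $(e_j)$ of $\BB$, and set
\[
\|v\|_-=\sup_{\|f\|\le1}\langle f,v\rangle=\Big(\sum_j\langle e_j,v\rangle^2\Big)^{1/2}.
\]
Then $\|v\|_-\le\sup_{f\in\VV}|\langle f,v\rangle|\le2^{1/2}\|v\|_-$.

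\section{Theoretical Results}\label{sec:theory}

\subsection{Score and Information Operators}

Let $\mu$ be Lebesgue measure on $[\zeta,\tau)$ plus a unit mass at $\tau$. Let $\bar\mu$ be $\mu$ plus unit masses at $0$ and $\infty$. We write $\|\cdot\|_\mu$ and $\|\cdot\|_q$ for the norms of $L_2(\mu)$ and $L_q(\PP)$. The derivative of $l$ along $(\vartheta+\epsilon v,\Lambda e^{\epsilon H})$ at $\epsilon=0$ is
\begin{equation}\label{eq:score}
S_\theta(v,H)=\sum_{k=1}^Ms_k(\theta)\{\eta(v)+H(U_k)\},\qquad
s_k(\theta)=\frac{\Delta_{k-1}A_k}{e^{A_k-A_{k-1}}-1}-\frac{\Delta_kA_k}{1-e^{A_k-A_{k+1}}},
\end{equation}
where $s_1$ is extended continuously to $A_1=0$. Write $S=S_{\theta_0}$. Let $\widetilde S(v)$ be the residual of $S(v,0)$ after projection on the closure of $\{S(0,H):H\in L_2(\mu)\}$ in $L_2(\PP)$, and put $\II(v,v')=\PP\{\widetilde S(v)\widetilde S(v')\}$.

Under the conditions below, continuously differentiable $H$ give valid submodels through $\theta_0$, and such $H$ are dense in $L_2(\mu)$. The efficiency bound for $\langle f,\vartheta\rangle$ is therefore
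\[
\sigma^2(f)=\sup_{v\ne0}\frac{\langle f,v\rangle^2}{\II(v,v)} .
\]
If it is finite, the Riesz theorem gives a unique $\psi_f$ in the closure of $\widetilde S(\BB)$ such that $\PP\{\psi_f\widetilde S(v)\}=\langle f,v\rangle$ for all $v$. This is the efficient influence function, and $\PP\psi_f^2=\sigma^2(f)$. Finally, we define the penalization bias by
\begin{equation}\label{eq:bias}
b_n=\mathop{\rm argmin}_{v\in\BB}\ \{\II(v,v)+2\gamma_nJ(\vartheta_0+v)\}.
\end{equation}

\subsection{Regularity Conditions}

\begin{condition}\label{c1}
The point $\alpha_0$ is interior to $\mathcal A$, $\beta_0\in\HH$, and $\Lambda_0$ has a continuous positive derivative on $[0,\tau]$.
\end{condition}
\begin{condition}\label{c2}
The vector $X$ does not depend on time, and $|X|^2+\int_{\mathcal S}Z^2$ is almost surely bounded by a constant.
\end{condition}
\begin{condition}\label{c3}
For every nonzero $v\in\BB$, $\|\eta(v)\|_2>0$.
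\end{condition}
\begin{condition}\label{c4}
There is a constant $c_0>0$ such that, almost surely, $U_{k+1}-U_k\ge c_0$ for $k=0,\ldots,M$ and $\mathrm{pr}(U_M=\tau\mid W)\ge c_0$. Given $W$, the mean measure of the points $(U_k,U_{k+1})$, $k=0,\ldots,M$, has a density $g(t,u\mid W)$ with respect to $\bar\mu\times\bar\mu$. This density is bounded and of bounded variation in each argument, uniformly in the other argument and in $W$. Moreover, $E\int g(t,u\mid W)\,\bar\mu(\mathrm du)\ge c_0$ for $t\in[\zeta,\tau]$.
\end{condition}
\begin{condition}\label{c5}
The reproducing kernel of $\HH$ is continuous. Its ordered eigenvalues $\kappa_j$, with eigenfunctions $\phi_j$, satisfy $\kappa_j=O(j^{-2})$.
\end{condition}

For time-independent $X$, Conditions \ref{c1}--\ref{c3} and \ref{c5} follow from the conditions with the same numbers in \citet{XS}. Their fourth condition needs interpretation. It requires both densities and an atom at $\tau$, and it forces $U_1\ge c_0$ although the examination times are said to fill $[0,\tau]$. Our reading follows \citet{Zeng}, who work on $[\zeta,\tau]$ and, in their consistency proof, use a $\mu$-density bounded away from zero. We ask for bounded variation in place of two derivatives. A simple admissible scheme has $M=1$, with $U_1$ independent of $W$ and distributed proportionally to $\mu$.

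\subsection{Asymptotic Properties}

The first result disproves Theorem 4 of \citet{XS}. It holds for any examination scheme independent of the covariates, so it does not depend on how their fourth condition is read.

\begin{proposition}\label{prop}
There is a model satisfying Conditions \ref{c1}--\ref{c5}, with $\HH$ the first-order Sobolev space, in which the following holds for all $n\ge2$ and all $\gamma_n>0$. With probability at least $1-n^{-1}$, every maximizer of $\LL_n$ satisfies
$\sup_{f\in\VV}|\Phi_n(f)|\ge\lceil2\log_2n\rceil^{-3}$.
\end{proposition}

The missing hypothesis on the covariates is
\begin{equation}\tag{T}\label{eq:T}
\sum_j\sigma^2(e_j)<\infty .
\end{equation}
By Lemma \ref{lem:info} below, $\II(v,v)$ is bounded above and below by positive multiples of $\|\eta(v)\|_2^2$. Hence \eqref{eq:T} depends only on the kernel and on the covariance of $(X,Z)$. For instance, if $X$ is uncorrelated with $Z$ and the covariance operator of $Z$ has eigenpairs $(\nu_j,\phi_j)$, it reads $\sum_j\kappa_j/\nu_j<\infty$.

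\begin{theorem}\label{thm}
Suppose that Conditions \ref{c1}--\ref{c5} hold, that $\gamma_n=O(n^{-2/3})$ and that $\liminf_n n\gamma_n>0$.
\begin{itemize}
\item[(a)] Under \eqref{eq:T}, a maximizer exists with probability tending to one, $\|b_n\|_-=o(\gamma_n^{1/2})$, and
\begin{equation}\label{eq:main}
\sup_{f\in\VV}\big|n^{1/2}\{\Phi_n(f)-\langle f,b_n\rangle\}-\GG_n\psi_f\big|=o_p(1).
\end{equation}
The process $f\mapsto\GG_n\psi_f$ converges weakly in $l^\infty(\VV)$ to a centred Gaussian process with covariance $\PP(\psi_f\psi_{f'})$.
\item[(b)] Statement {\rm(W)} holds if and only if \eqref{eq:T} holds and $n^{1/2}\|b_n\|_-\to0$.
\end{itemize}
\end{theorem}

In two useful cases the bias needs no separate assumption.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, suppose that either (i) $\gamma_n=O(n^{-1})$, or (ii) $|J(\vartheta_0,v)|\le C\|\eta(v)\|_2$ for some constant $C$ and all $v\in\BB$. Then {\rm(W)} is equivalent to \eqref{eq:T}.
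\end{corollary}

Case (i) allows every $\beta_0\in\HH$. Case (ii) allows the whole range of tuning parameters in Theorem \ref{thm} and includes the null hypothesis $\beta_0=0$. Whenever (W) holds, its marginals give the asymptotic normality and efficiency of $\wh\alpha$ and of $\int_{\mathcal S}b\wh\beta$ for each $b\in\HH$.

\section{Counterexamples}\label{sec:ex}

Let $\mathcal S=[0,1]$, $\phi_1=1$ and $\phi_{j+1}(s)=2^{1/2}\cos(j\pi s)$, and write $\beta_j=\int\beta\phi_j$. For $r\ge1$, let $\HH$ have squared norm $\sum_jj^{2r}\beta_j^2$, so that $\kappa_j=j^{-2r}$, and let $J(\beta)=\sum_{j\ge2}j^{2r}\beta_j^2$. The directions $f^j=(0,j^{-r}\phi_j)$ belong to $\VV$. Take $\beta_0=\sum_jj^{-r-1}\phi_j\in\HH$, $\Lambda_0(t)=t$ and any interior $\alpha_0$. Let $X,\varepsilon_1,\varepsilon_2,\ldots$ be independent random signs, and use any admissible examination scheme independent of the covariates.

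\begin{example}[Proof of Proposition \ref{prop}]
Take $r=1$, which gives the first-order Sobolev space. Let $Z=\varepsilon_1\phi_N$, where $N$ is independent of the signs and $\mathrm{pr}(N=j)=2^{-j}$. Then $\int Z^2=1$ and $\|\eta(v)\|_2^2=v_1^2+\sum_j2^{-j}(\int v_2\phi_j)^2$. The latter is positive for every nonzero $v\in\mathbb R\times L_2[0,1]$, so all the conditions hold.

Put $j=\lceil2\log_2n\rceil$. With probability at least $1-n2^{-j}\ge1-n^{-1}$, no subject has $N=j$. The likelihood then does not involve $\beta_j$, and the penalty forces $\wh\beta_j=0$. Therefore $\Phi_n(f^j)=-j^{-3}$. \qed
\end{example}

\begin{example}[The bias can dominate under \eqref{eq:T}]\label{ex:bias}
Take $r=5$ and $Z=\sum_jj^{-4}\varepsilon_j\phi_j$. Then \eqref{eq:T} holds, because $\kappa_j/\nu_j=j^{-2}$. Let $\gamma_n=n^{-2/3}$, and let $b_{nj}$ be the $j$th coefficient of the functional part of $b_n$. Comparison with $v=0$ in \eqref{eq:bias} gives $\II(b_n,b_n)\le2\gamma_nJ(\beta_0)$. For $j\ge2$, stationarity in the direction $(0,\phi_j)$ and the Cauchy--Schwarz inequality give
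\[
2\gamma_nj^{10}|j^{-6}+b_{nj}|\le C\gamma_n^{1/2}j^{-4}.
\]
For $j=\lceil n^{1/23}\rceil$, this yields $b_{nj}\sim-j^{-6}$. Thus $n^{1/2}|\langle f^j,b_n\rangle|\sim n^{1/46}$, and (W) fails by Theorem \ref{thm}.
\end{example}

\begin{example}[Some lower bound on $\gamma_n$ is needed]
In the model of Example \ref{ex:bias}, $Z_1,\ldots,Z_n$ are almost surely linearly independent. With probability tending to one, some subject is left-censored and another is right-censored at $\tau$. Fix such a sample. The unpenalized likelihood has no maximizer, since the linear predictor of the left-censored subject can be increased alone.

By orthogonal projection, $\wh\beta$ lies in a finite-dimensional space that does not depend on $\gamma_n$. Suppose that it stayed bounded along a sequence of tuning parameters decreasing to zero. The right-censored subject would keep $\wh\Lambda(\tau)$ bounded, and a limit point would maximize the unpenalized likelihood. Hence $\|\wh\vartheta-\vartheta_0\|_-\to\infty$ as the tuning parameter decreases to zero, and (W) fails if $\gamma_n\to0$ fast enough.
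\end{example}

\begin{example}[Time-dependent covariates need further assumptions]\label{ex:time}
\citet{XS} allow $X(t)=X_0\,1(t<c_0/2)$, with $X_0$ an independent Bernoulli variable, and they require $U_1\ge c_0$. For continuous $\Lambda$, the cumulative hazard at an examination time $u$ is then
\[
\exp\Big(\int\beta Z\Big)\{\Lambda(u)+X_0(e^\alpha-1)\Lambda(c_0/2)\}.
\]
A nonzero $\alpha$ and the value $\Lambda(c_0/2)$ can be changed together without changing this expression. Thus $\alpha$ is not identified, whatever the law of $Z$.
\end{example}

\section{Discussion}\label{sec:disc}

Within the setting of Theorem \ref{thm}, uniform efficient inference requires that the kernel be smooth relative to the covariance of the functional covariate, and that the estimator be sufficiently undersmoothed. The examination scheme affects the limiting variance but not the first of these requirements.

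We do not claim that $n^{-1}$ is the smallest admissible order of $\gamma_n$, and we do not treat the global test with a growing number of test functions in \citet{XS}. We also prove no positive result for time-dependent covariates. Such a result would have to exclude Example \ref{ex:time}, and it would need a substitute for the concavity used in Lemma \ref{lem:rate}.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

Conditions \ref{c1}--\ref{c5} and the bounds on $\gamma_n$ in Theorem \ref{thm} are assumed throughout, and $n$ is large. Positive constants $c$ and $C$ may change from line to line, but do not depend on $n$ or on the directions involved. The symbol $\asymp$ denotes two-sided bounds with such constants. We write $\|H\|_\BV$ for the supremum of $|H|$ plus its total variation on $[\zeta,\tau]$. The measure $\PP$ and the norms $\|\cdot\|_q$ act on a new observation, with $\wh\theta$ held fixed. Our index sets are Suslin, so suprema are measurable after completion.

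Besides Doob's inequality, we use the following classical facts.
\begin{itemize}
\item[(F1)] For independent standard normal multipliers $z_i$,
\[
E\sup_q|\GG_nq|^2\le2\pi E\sup_q\Big|n^{-1/2}\sum_iz_iq(O_i)\Big|^2 .
\]
This is symmetrization \citep[Lemma 2.3.1]{VW} followed by Jensen's inequality.
\item[(F2)] If centred Gaussian vectors satisfy $E(Y_s-Y_t)^2\le E(Y'_s-Y'_t)^2$ for all $s,t$, then $E\max_{s,t}|Y_s-Y_t|^2\le E\max_{s,t}|Y'_s-Y'_t|^2$ \citep[Theorem 3.15]{LT}.
\item[(F3)] A law $\Pi$ with a log-concave density satisfies $\Pi\{(1-\epsilon)I_0+\epsilon I_1\}\ge\Pi(I_0)^{1-\epsilon}\Pi(I_1)^\epsilon$ for intervals $I_0,I_1$ and $0<\epsilon<1$ \citep{Prekopa}.
\item[(F4)] A centred random element of $\ell_2$ with square-integrable norm satisfies the central limit theorem. A tight Gaussian element of a Banach space has square-integrable norm \citep[Chapters 10 and 3]{LT}.
\end{itemize}

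\subsection{The Information}

Conditions \ref{c1}, \ref{c2} and \ref{c4} imply that $M\le\tau/c_0$, that $\mathrm{pr}(\Delta_k=1\mid W,U)\ge c_1$ for a constant $c_1>0$, and that, for $G\ge0$,
\begin{equation}\label{eq:U}
E\Big\{\sum_{k=1}^MG(U_k)\Bigm|W\Big\}\le C\int G\,\mathrm d\mu,\qquad
E\sum_{k=1}^MG(U_k)\ge c\int G\,\mathrm d\mu .
\end{equation}
Since $\eta(v)$ is centred, the atom at $\tau$ gives, for every real $y$,
\begin{equation}\label{eq:atom}
E[1(U_M=\tau)\{\eta(v)+y\}^2]\ge c_0\|\eta(v)\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:info}
There is a function $w\ge c$ of bounded variation such that, for $v\in\BB$ and $G,H\in L_2(\mu)$,
\begin{equation}\label{eq:normal}
\PP\{S(v,H)S(0,G)\}=\int(wH+\Gamma_{v,H})G\,\mathrm d\mu,\qquad
\|\Gamma_{v,H}\|_\BV\le C\{\|\eta(v)\|_2+\|H\|_\mu\}.
\end{equation}
Moreover, $\II(v,v)\asymp\|\eta(v)\|_2^2$, and $\widetilde S(v)=S(v,H_v)$ for a function with $\|H_v\|_\BV\le C\|\eta(v)\|_2$.
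\end{lemma}

\begin{proof}
Let $F$ be the true survival function given $W$, with $F(\infty)=0$. Put $a=-F\log F$ and $y(t)=a(t)\{\eta(v)+H(t)\}$, both taken as zero at $0$ and $\infty$. On $[\zeta,\tau]$, the functions $a$ and $F$ are Lipschitz and bounded away from zero, uniformly in $W$. The multinomial information is
\begin{equation}\label{eq:multi}
E\{S(v,H)^2\mid W,U\}=\sum_{k=0}^M\frac{\{y(U_k)-y(U_{k+1})\}^2}{F(U_k)-F(U_{k+1})}
\asymp\sum_{k=1}^M\{\eta(v)+H(U_k)\}^2,
\end{equation}
because $y(U_0)=0$ and $M$ is bounded. By \eqref{eq:atom} and then \eqref{eq:U}, $\PP S(v,H)^2\asymp\|\eta(v)\|_2^2+\|H\|_\mu^2$. Hence the space of scores $S(0,H)$ is closed, $H_v$ exists, $\|H_v\|_\mu\le C\|\eta(v)\|_2$ and $\II(v,v)\asymp\|\eta(v)\|_2^2$.

Define
\[
\omega(t,u)=a(t)\,\frac{g(t,u\mid W)+g(u,t\mid W)}{\max\{|F(t)-F(u)|,c_1\}} .
\]
Polarizing the identity in \eqref{eq:multi} and taking expectations gives the identity in \eqref{eq:normal}, with
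\begin{align*}
w(t)&=E\int\omega(t,u)a(t)\,\bar\mu(\mathrm du),\\
\Gamma_{v,H}(t)&=E\int\omega(t,u)\big[\{a(t)-a(u)\}\eta(v)-a(u)H(u)\big]\,\bar\mu(\mathrm du).
\end{align*}
Condition \ref{c4} gives $w\ge c$ and $\|\omega(\cdot,u)\|_\BV\le C$, and the variation bounds follow. Finally, $\widetilde S(v)$ is orthogonal to every $S(0,G)$, so we may take $H_v=-\Gamma_{v,H_v}/w$. This proves the bound on $\|H_v\|_\BV$.
\end{proof}

Put $\II_n=\II+2\gamma_nJ$ and $\|v\|_{(n)}^2=\II_n(v,v)$. By Condition \ref{c3}, $\|\eta(\cdot)\|_2$ is a norm on the finite-dimensional space $\mathbb R^p\times\HH_0$. Splitting off this component gives
\begin{equation}\label{eq:equiv}
\|v\|^2\le C\{\|\eta(v)\|_2^2+J(v)\}\le C\gamma_n^{-1}\|v\|_{(n)}^2 .
\end{equation}
Thus $(\BB,\II_n)$ is a Hilbert space, and $b_n$ is the unique solution of $\II_n(b_n,\cdot)=-2\gamma_nJ(\vartheta_0,\cdot)$.

From here to the end of the proof of part (a), assume \eqref{eq:T}. Summing $\langle e_j,v\rangle^2\le\sigma^2(e_j)\II(v,v)$ over $j$ gives $\|v\|_-\le C\|v\|_{(n)}$. Also $\eta(v)^2\le C\langle v,v\rangle\le C\|v\|_-\|v\|$. Hence, almost surely and for all $v$ at once,
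\begin{equation}\label{eq:sup}
\eta(v)^2\le C\gamma_n^{-1/2}\|v\|_-\|v\|_{(n)}\le Cn^{1/2}\|v\|_{(n)}^2 .
\end{equation}

\subsection{A Maximal Inequality}

Let $\rho_n=n^{-1/3}$, and define
\[
d(\theta)^2=\|\vartheta-\vartheta_0\|_{(n)}^2+\|\Lambda-\Lambda_0\|_\mu^2,\qquad
d_0(\theta)=\|\vartheta-\vartheta_0\|_{(n)}+\Big|\log\frac{\Lambda(\tau)}{\Lambda_0(\tau)}\Big| .
\]
Let $\Theta_n=\{\theta:d_0(\theta)\le n^{-1/4}\}$. On this set $\alpha$ is interior to $\mathcal A$, $\Lambda\le C$ and $d_0\le Cd$. By \eqref{eq:sup}, also $|\eta(\vartheta)|\le C$. Call an interval \emph{short} if it lies in $[\zeta,\tau)$ and has length at most $n^{-1/5}$.

\begin{lemma}\label{lem:max}
Let $\rho\ge\rho_n$. Consider a set of pairs $(\theta,I)$ that contains $(\theta_0,\emptyset)$ and in which $\theta\in\Theta_n$, $d(\theta)\le\rho$ and $I$ is short. Suppose that functions $q_{\theta,I}$ of $O$ satisfy $q_{\theta_0,\emptyset}=0$ and
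\[
|q_{\theta,I}-q_{\theta',I'}|\le\xi\Big\{|\eta(\vartheta-\vartheta')|+\sum_{k=1}^M|\Lambda-\Lambda'|(U_k)\Big\}+\lambda\sum_{k=1}^M|1_I-1_{I'}|(U_k),
\]
where $\xi\ge0$ is a function of $W$ and $\lambda\ge0$ is a constant. Then
\[
\big(E\sup|\GG_nq_{\theta,I}|^2\big)^{1/2}\le C\rho\min\big(n^{1/6}\|\xi\|_\infty,\ n^{1/4}\|\xi\|_2\big)+C\lambda n^{-1/20}.
\]
\end{lemma}

\begin{proof}
With independent standard normal variables $z_i,z_{ik},z'_{ik}$, define the random signed measures
\[
\WW(I)=n^{-1/2}\sum_{i,k}z_{ik}\xi_i1_I(U_{ik}),\qquad \WW'(I)=n^{-1/2}\sum_{i,k}z'_{ik}1_I(U_{ik}).
\]
Apply (F1), and then (F2) conditionally on the data. Since $M$ is bounded, it suffices to bound the root mean square suprema of the three linear processes
\[
n^{-1/2}\sum_iz_i\xi_i\eta_i(\vartheta-\vartheta_0),\qquad \int(\Lambda-\Lambda_0)\,\mathrm d\WW,\qquad \lambda\WW'(I).
\]

\emph{First process.} Let $\chi=\sup\{|\eta(v)|:\|v\|_{(n)}\le1\}$. Then $\chi^2=\sum_l\eta(u_l)^2$ for every $\II_n$-orthonormal basis $(u_l)$. Expanding in this basis bounds the root mean square supremum by $\rho\|\xi\chi\|_2$. By \eqref{eq:sup}, $\|\chi\|_\infty\le Cn^{1/4}$.

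Put $m=\lceil n^{1/3}\rceil$, and consider the subspace on which $v_1=0$ and $\int v_2\phi_j=0$ for $j\le m$. There, \eqref{eq:equiv} and Condition \ref{c5} give $\eta(v)^2\le C\kappa_{m+1}\|v\|^2\le Cn^{1/3}\|v\|_{(n)}^2$. Its $\II_n$-orthogonal complement has an orthonormal basis of at most $m+p$ vectors, each with $\|\eta(u_l)\|_2\le C$. Hence $\|\chi\|_2\le Cn^{1/6}$. These two bounds on $\chi$ give the required minimum.

\emph{Second process.} Split $[\zeta,\tau)$ into $m$ equal cells $I_1,\ldots,I_m$. Let $\Omega_j$ be the supremum of $|\WW(I)|$ over intervals $I\subset I_j$. Doob's inequality, applied conditionally on the data, and \eqref{eq:U} give $E\Omega_j^2\le C\|\xi\|_2^2/m$. Likewise $E\WW(\{\tau\})^2\le C\|\xi\|_2^2$.

Write $G=\Lambda-\Lambda_0$. Because $\Lambda$ is monotone and $\Lambda_0$ is Lipschitz, the variation of $G$ on $I_j$ is at most $2\sup_{I_j}|G|+C/m$. Summation by parts yields
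\[
\Big|\int_{I_j}G\,\mathrm d\WW\Big|\le C\Omega_j\Big(\sup_{I_j}|G|+m^{-1}\Big).
\]
Let $\bar G_j$ be the average of $G$ on $I_j$, so that $\sum_j\bar G_j^2\le Cm\rho^2$. For $1<j<m$, monotonicity gives $\sup_{I_j}|G|\le|\bar G_{j-1}|+|\bar G_{j+1}|+C/m$. On the two end cells, $|G|\le C$. By the Cauchy--Schwarz inequality,
\[
\Big|\int G\,\mathrm d\WW\Big|\le C\Big(\sum_j\Omega_j^2\Big)^{1/2}(m^{1/2}\rho+m^{-1/2})+C(\Omega_1+\Omega_m)+\rho|\WW(\{\tau\})| .
\]
Since $\rho\ge1/m$, the right side has root mean square at most $C\rho n^{1/6}\|\xi\|_2$.

\emph{Third process.} Use $m'=\lceil n^{1/5}\rceil$ equal cells, with corresponding suprema $\Omega'_j$ for $\WW'$. A short interval meets a bounded number of cells. If $n_j$ counts the examinations in cell $j$, Doob's inequality gives
\[
E\max_j(\Omega'_j)^4\le C\sum_jE(n_j/n)^2\le C/m' .
\]
This accounts for the term $C\lambda n^{-1/20}$.
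\end{proof}

\subsection{The Rate of Convergence}

\begin{lemma}\label{lem:rate}
With probability tending to one, a maximizer exists and all maximizers lie in $\Theta_n$. Moreover, $d(\wh\theta)=O_p(\rho_n)$.
\end{lemma}

\begin{proof}
For $\theta\in\Theta_n$, put $v=\vartheta-\vartheta_0$ and $x_\theta=e^{l(\theta)-l(\theta_0)}-1$. Then $-1\le x_\theta\le C$ and $\PP x_\theta=0$. For a small constant $c_2>0$,
\[
l(\theta)-l(\theta_0)=\log(1+x_\theta)\le q_\theta:=x_\theta-c_2x_\theta^2 .
\]
The variables $A_1,\ldots,A_M$ are bounded, and each $e^{-A_k}$ is a sum of multinomial cell probabilities. Therefore
\[
\PP x_\theta^2\ge cE\sum_{k=1}^M\{A_k(\theta)-A_k(\theta_0)\}^2\ge c\{\|\eta(v)\|_2^2+\|\Lambda-\Lambda_0\|_\mu^2\}.
\]
In the last step, the term $\|\eta(v)\|_2^2$ comes from \eqref{eq:atom} with $y=\log\{\Lambda(\tau)/\Lambda_0(\tau)\}$. The other term then comes from \eqref{eq:U} and the bound $|\Lambda-\Lambda_0|(U_k)\le C\{|A_k(\theta)-A_k(\theta_0)|+|\eta(v)|\}$.

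Since $J(\beta)\ge J(v)/2-J(\beta_0)$, the inequality $\LL_n(\theta)\ge\LL_n(\theta_0)$ implies
\[
c\,d(\theta)^2\le n^{-1/2}\GG_nq_\theta+2\gamma_nJ(\beta_0).
\]
The last term is $O(\rho_n^2)$. Lemma \ref{lem:max} applies to $q_\theta$ with constant $\xi$ and $\lambda=0$. For large $Q$, Chebyshev's inequality thus bounds by $C4^{-j}Q^{-2}$ the probability that the display holds somewhere on the shell $2^jQ\rho_n<d\le2^{j+1}Q\rho_n$. Sum over $j\ge0$. With probability at least $1-CQ^{-2}$, every $\theta\in\Theta_n$ with $\LL_n(\theta)\ge\LL_n(\theta_0)$ satisfies
\begin{equation}\label{eq:local}
d(\theta)\le Q\rho_n,\qquad\text{and hence}\qquad d_0(\theta)<n^{-1/4}.
\end{equation}

Now suppose that $\LL_n(\theta)\ge\LL_n(\theta_0)$ for some $\theta\notin\Theta_n$. With probability tending to one, some subject is not right-censored, which forces $\Lambda(\tau)>0$. Consider the path $\theta_\epsilon=\{\vartheta_0+\epsilon(\vartheta-\vartheta_0),\Lambda_0^{1-\epsilon}\Lambda^\epsilon\}$. Each likelihood factor is the mass of $(\log A_k,\log A_{k+1}]$ under the log-concave density $\exp(y-e^y)$. The endpoints, which may be infinite, move linearly along the path. By (F3) and the convexity of $J$, $\LL_n(\theta_\epsilon)\ge\LL_n(\theta_0)$ for $0<\epsilon<1$. But $d_0(\theta_\epsilon)=\epsilon d_0(\theta)$ equals $n^{-1/4}$ for some such $\epsilon$, contradicting \eqref{eq:local}.

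The maximization can therefore be restricted to $\Theta_n$. A maximizing sequence has a subsequence along which $\vartheta$ converges weakly and the finitely many values $\Lambda(U_{ik})$ converge. Upper semicontinuity of $\LL_n$ gives a maximizer. Letting $Q\to\infty$ completes the proof.
\end{proof}

\subsection{The Score Equations}

Fix $Q\ge1$ and let $\NN_n=\{\theta\in\Theta_n:d(\theta)\le Q\rho_n\}$. By Lemma \ref{lem:rate}, it suffices to prove each remaining $O_p$ or $o_p$ statement on the event $\wh\theta\in\NN_n$, with constants depending on $Q$. Write $v=\vartheta-\vartheta_0$ and $\delta=\Lambda/\Lambda_0-1$, with hats for the estimator.

Let $\theta\in\NN_n$, and let $t,u\in[\zeta,\tau]$ with $u-t\ge c_0$. Comparing the averages of $\Lambda$ over the two halves of $[t,t+c_0]$ gives $\Lambda(u)-\Lambda(t)\ge c-C\rho_n$. So the increments of $\Lambda$ between examinations are bounded away from zero. Also $A_k(\theta)=A_k(\theta_0)e^{\eta(v)}\{1+\delta(U_k)\}$, and $A/(e^A-1)$ is smooth at zero. By \eqref{eq:score}, $s_k$ and its first two derivatives in $\{\eta(v),\delta(U_1),\ldots,\delta(U_M)\}$ are thus uniformly bounded on a convex set containing all values that arise from $\NN_n$.

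Expand $E\{s_k(\theta)\mid W,U\}$ to second order about $\theta_0$. The constant term is zero. By the multinomial information identity, the linear term is $-E\{s_k(\theta_0)S(v,\delta)\mid W,U\}$. The remainder is at most $C\{\eta(v)^2+\sum_j\delta(U_j)^2\}$ in absolute value. With \eqref{eq:U}, we obtain, for $h\in\BB$ and bounded $H$,
\begin{equation}\label{eq:taylor}
\big|\PP S_\theta(h,H)+\PP\{S(h,H)S(v,\delta)\}\big|\le C\PP\{|\eta(h)|\eta(v)^2\}+C\rho_n^2\{\|\eta(h)\|_2+\sup|H|\}.
\end{equation}

Since $\wh\alpha$ is interior, the score equation for $\vartheta$ is exact:
\begin{equation}\label{eq:stat}
\PP_nS_{\wh\theta}(h,0)=2\gamma_nJ(\wh\vartheta,h)\qquad(h\in\BB).
\end{equation}
The next lemma gives an approximate counterpart for the monotone parameter.

\begin{lemma}\label{lem:bv}
We have $\sup\{|\PP_nS_{\wh\theta}(0,H)|:\|H\|_\BV\le1\}=o_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
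Put $D(I)=\PP_nS_{\wh\theta}(0,1_I)$. A function of bounded variation is a difference of two nonnegative nondecreasing functions, each of which is the integral of the indicators of its superlevel sets. So it suffices to bound $|D(V)|$ uniformly over nonempty intervals $V=[t,\tau]$ or $V=(t,\tau]$.

The function $\wh\Lambda e^{\epsilon1_V}$ is nondecreasing for $\epsilon\ge0$, and the likelihood depends only on its values at the finitely many examination times. Hence $D(V)\le0$. If $V$ has the form $\{\wh\Lambda>y\}$ or $\{\wh\Lambda\ge y\}$, these values remain ordered for small negative $\epsilon$ too, so $D(V)=0$. For general $V$, let $B=\{u\in[\zeta,\tau]:\wh\Lambda(u)=\wh\Lambda(t)\}$. Taking $y=\wh\Lambda(t)$ gives
\begin{equation}\label{eq:block}
0\ge D(V)=D(B\cap V)=-D(B\setminus V).
\end{equation}
As $\wh\Lambda$ is constant on $B$ and $\Lambda_0'\ge c$, the length of $B$ satisfies $c|B|^3\le d(\wh\theta)^2$. Thus $|B|\le Cn^{-2/9}\le n^{-1/5}$.

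Lemma \ref{lem:max}, with $q_{\theta,I}=S_\theta(0,1_I)$ and constant $\xi$ and $\lambda$, shows that $D(I)=\PP S_{\wh\theta}(0,1_I)+o_p(n^{-1/2})$ uniformly over short $I$. Apply \eqref{eq:taylor} and \eqref{eq:normal}. The term involving $\Gamma_{\wh v,\wh\delta}$ is at most $C\rho_nn^{-1/5}=o(n^{-1/2})$, so, uniformly over short $I$,
\begin{equation}\label{eq:short}
D(I)=-\int_Iw\wh\delta\,\mathrm d\mu+o_p(n^{-1/2}).
\end{equation}

The function $\wh\delta$ is nonincreasing on $B$. Suppose first that $\tau\notin B$ and $\wh\delta(t)\le0$. Then $B\cap V$ is short and $\wh\delta\le0$ on it, so $D(B\cap V)\ge-o_p(n^{-1/2})$ by \eqref{eq:short}. In every other case, $\wh\delta(t)\ge\min\{0,\wh\delta(\tau)\}\ge-C\rho_n$, because $\mu$ has an atom at $\tau$. Then $\wh\delta\ge-C\rho_n$ on the short interval $B\setminus V$, so $-D(B\setminus V)\ge-o_p(n^{-1/2})$. Both bounds are uniform in $V$, and \eqref{eq:block} completes the proof.
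\end{proof}

\subsection{Proofs of Theorem \ref{thm} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm}(a)]
\emph{Step 1: test directions.} Write $\sigma_j=\sigma(e_j)$ and $\psi_j=\psi_{e_j}$. Let $h_{nj}\in\BB$ solve $\II_n(h_{nj},\cdot)=\langle e_j,\cdot\rangle$, and put $H_{nj}=H_{h_{nj}}$. Then $\|h_{nj}\|_{(n)}\le\sigma_j$, and Lemma \ref{lem:info} gives
\[
\|\eta(h_{nj})\|_2+\|H_{nj}\|_\BV\le C\sigma_j .
\]
The direction $h_{nj}$ minimizes
\[
\|\widetilde S(h)-\psi_j\|_2^2+2\gamma_nJ(h)=\|h\|_{(n)}^2-2\langle e_j,h\rangle+\sigma_j^2
\]
over $h$. Call the minimum $\epsilon_{nj}^2$. It is at most $\sigma_j^2$. It tends to zero for each $j$, because $\gamma_n\to0$ and $\psi_j$ lies in the closure of $\widetilde S(\BB)$. By \eqref{eq:T} and dominated convergence, $\sum_j\epsilon_{nj}^2\to0$. Since
\[
|\langle e_j,b_n\rangle|=2\gamma_n|J(\vartheta_0,h_{nj})|\le\{2\gamma_nJ(\beta_0)\}^{1/2}\epsilon_{nj},
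\]
we have $\|b_n\|_-=o(\gamma_n^{1/2})$.

\emph{Step 2: expansion.} By orthogonality, $\PP\{S(h_{nj},H_{nj})S(\wh v,\wh\delta)\}=\II(h_{nj},\wh v)$. By the definitions of $h_{nj}$ and $b_n$, we have $\langle e_j,\wh v-b_n\rangle=\II(h_{nj},\wh v)+2\gamma_nJ(\wh\vartheta,h_{nj})$. Substituting \eqref{eq:stat} gives the identity
\begin{align*}
n^{1/2}\langle e_j,\wh v-b_n\rangle-\GG_n\psi_j
={}&\GG_n\{\widetilde S(h_{nj})-\psi_j\}+\GG_n(S_{\wh\theta}-S)(h_{nj},H_{nj})\\
&-n^{1/2}\PP_nS_{\wh\theta}(0,H_{nj})+n^{1/2}\{\PP S_{\wh\theta}(h_{nj},H_{nj})+\II(h_{nj},\wh v)\}.
\end{align*}
The first term on the right has mean square at most $\epsilon_{nj}^2$. The second has mean square at most $Cn^{-1/6}\sigma_j^2$ on our event, by Lemma \ref{lem:max} with $\xi=C\{|\eta(h_{nj})|+\sigma_j\}$ and $\lambda=0$. The third is at most $\sigma_jo_p(1)$ in absolute value, uniformly in $j$, by Lemma \ref{lem:bv}. The fourth is bounded by \eqref{eq:taylor}. Putting $Y_n=n^{1/2}\eta(\wh v)^2$, we obtain
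\begin{equation}\label{eq:exp}
n^{1/2}\langle e_j,\wh v-b_n\rangle=\GG_n\psi_j+R_{nj}+R'_{nj},
\end{equation}
where $\sum_jR_{nj}^2=o_p(1)$ and $|R'_{nj}|\le C\PP\{|\eta(h_{nj})|Y_n\}\le C\sigma_j\|Y_n\|_2$.

\emph{Step 3: the quadratic term.} We have $E\sum_j(\GG_n\psi_j)^2=\sum_j\sigma_j^2<\infty$ and $n^{-1/2}\le C\gamma_n^{1/2}$. Taking $\ell_2$-norms in \eqref{eq:exp} therefore gives $\|\wh v\|_-\le\gamma_n^{1/2}\{O_p(1)+C\|Y_n\|_2\}$. By \eqref{eq:sup} and $n\rho_n^3=1$,
\[
\|Y_n\|_2^2\le n\|\eta(\wh v)\|_2^2\|\eta(\wh v)\|_\infty^2\le C\gamma_n^{-1/2}\|\wh v\|_-\le O_p(1)+C\|Y_n\|_2 .
\]
Hence $\|Y_n\|_2=O_p(1)$, while $\|Y_n\|_1\le Cn^{-1/6}$.

For fixed $j$, $\widetilde S(h_{nj})$ converges in $L_2(\PP)$ as $n\to\infty$. By Lemma \ref{lem:info} so does $\eta(h_{nj})$, which is therefore uniformly square-integrable. For every $y>0$,
\[
\PP\{|\eta(h_{nj})|Y_n\}\le y\|Y_n\|_1+\big\|\eta(h_{nj})1\{|\eta(h_{nj})|>y\}\big\|_2\|Y_n\|_2 .
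\]
Letting $n\to\infty$ and then $y\to\infty$ shows that $R'_{nj}=o_p(1)$ for each $j$. The bound $|R'_{nj}|\le C\sigma_j\|Y_n\|_2$ and \eqref{eq:T} then give $\sum_j(R'_{nj})^2=o_p(1)$.

\emph{Step 4: conclusion.} The remainder in \eqref{eq:exp} is thus $o_p(1)$ in $\ell_2$. By (F4), $(\GG_n\psi_j)_j$ has a tight Gaussian limit in $\ell_2$. For $f=\sum_jf^{(j)}e_j$, we may take $\psi_f=\sum_jf^{(j)}\psi_j$. The map sending $x\in\ell_2$ to the function $f\mapsto\sum_jf^{(j)}x_j$ is bounded and linear into $l^\infty(\VV)$. Applying it proves \eqref{eq:main} and the weak convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(b)]
Sufficiency follows from part (a). Conversely, suppose that (W) holds with limit $\GG$. For every $m$, we have $\sum_{j\le m}\Phi_n(e_j)^2\le\sup_{f\in\VV}\Phi_n(f)^2$, and this inequality passes to $\GG$ by the portmanteau theorem. By (F4), $\sum_j\sigma^2(e_j)\le E\sup_{f\in\VV}\GG(f)^2<\infty$, which is \eqref{eq:T}.

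Part (a) now applies. The deterministic function $n^{1/2}\langle\cdot,b_n\rangle$ is the difference of two processes with tight centred Gaussian limits. It is therefore asymptotically tight, and it tends to zero at each $f$ because both limits are centred. Hence it tends to zero uniformly on $\VV$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{thm}(b), it suffices to show that \eqref{eq:T} implies $\|b_n\|_-=o(n^{-1/2})$. In case (i), this follows from part (a). In case (ii), $\|b_n\|_{(n)}^2=-2\gamma_nJ(\vartheta_0,b_n)\le C\gamma_n\|b_n\|_{(n)}$, so $\|b_n\|_-\le C\gamma_n=o(n^{-1/2})$.
\end{proof}

\end{document}
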